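# The History of Posterior Means Suffices for and beyond Bayes-Optimal Behavior

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian reinforcement learning (RL) for an agent that is not given the prior and sees only the posterior mean transition probabilities along its own trajectory. Earlier work turned this history into an exploration bonus. We show that it carries enough information to imitate full Bayesian planning over the agent's whole lifetime. Consider an episodic Markov decision process (MDP) with $d$ possible transitions, each with probability bounded away from zero. Under every prior, a single algorithm earns the Bayes-optimal total reward over $T$ episodes, less $T^{1/2-\Omega(1/d)}$. Without the means, a loss of order $\sqrt T$ is unavoidable. With them, we prove that a loss of $T^{1/2-O(1/d)}$ is unavoidable, so the worst-case price of being prior-free is $T^{1/2-\Theta(1/d)}$. The same algorithm has a regret guarantee in every such MDP, however wrong the prior is. Its trade-off between the two guarantees is optimal up to logarithmic factors, even among agents that know the prior.

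## 1 Introduction

An RL agent has to divide its time between learning about its environment and collecting reward. Given a prior, Bayesian RL prescribes exactly how to do so [Duff, 2002]. Apart from its computational cost, this prescription has two drawbacks. It needs the entire posterior, whereas many learning systems supply only point predictions. It also offers no protection when the prior is wrong.

Bonus methods plan in the posterior mean MDP with added optimism. They are near Bayes-optimal for Dirichlet priors [Kolter and Ng, 2009; Araya-López et al., 2012], or they use posterior variances to obtain PAC-MDP behavior [Sorg et al., 2010]. Kawaguchi and Sato [2013] proposed to look only at the *history of the posterior means*. They aimed for one algorithm that behaves like a Bayesian under any reasonable prior and recovers from a misleading one. Their stated guarantee assumes that the means settle quickly. Moreover, these near Bayes-optimality guarantees allow a number of bad steps that is polynomial in the planning horizon. They say nothing when that horizon is the agent's lifetime.

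In this paper, we determine how much the history of means is worth against the lifetime Bayes-optimal agent.

* One algorithm, using only this history, loses at most $T^{1/2-\Omega(1/d)}$ in total reward, uniformly over all priors (Theorem 1). The prior may be correlated, singular or dependent on $T$.
* The same algorithm is robust to arbitrary misspecification, with an optimal trade-off (Theorems 1 and 2).
* The order $1/d$ in the exponent cannot be improved, even if the means are exact real numbers (Theorem 3).

The main tool is a recovery result: a short window of recent means determines the posterior at a resolution much finer than the statistical error. Our results concern information, and we make no claim about running time.

## 2 Method

The states of the MDP form $H+1$ layers, with a single initial state. Each state-action pair in the first $H$ layers has a known nonempty set of successors in the next layer. A possible transition $e=(s,a,s')$ is called an *edge*, and $d$ is the number of edges. The unknown parameter $\theta=(\theta_e)$ ranges over the set $\Theta$ of transition probabilities with $\theta_e\ge p>0$ on every edge. Proposition 1 shows that such a lower bound is needed.

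A *trajectory* $\tau$ is a path from the initial state to the last layer. It has a known reward in $[0,1]$. Unknown rewards with finitely many values can be encoded in the next state. Let $O$ be the set of trajectories, and put
$$P_\theta(\tau)=\prod_{e\in\tau}\theta_e\ge p^H .$$

Let $\Pi$ be the finite set of deterministic, history-dependent policies for one episode. The trajectories compatible with $\pi$ form a set $O_\pi$, on which $P_\theta$ is a probability distribution. Write $V_\theta(\pi)$ for the expected reward, $V_\theta^*=\max_\pi V_\theta(\pi)$, and $\Delta_\theta(\pi)=V^*_\theta-V_\theta(\pi)$.

The graph and $p$ are fixed, $T$ is sufficiently large, and $L=\ln T$. Positive constants $c,C$ and the threshold on $T$ depend only on the graph and $p$. They never depend on the prior.

### 2.1 Bayesian Reinforcement Learning

An agent $\mathcal A$ interacts with the same MDP for $T$ episodes. Its regret $\mathrm{Reg}_\theta(\mathcal A)$ is $TV_\theta^*$ minus its expected total reward. For a prior $b$ on $\Theta$, let
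$$\mathrm{Reg}_b(\mathcal A)=\int \mathrm{Reg}_\theta(\mathcal A)\,db(\theta),\qquad \mathrm{OPT}(b)=\min_{\mathcal A}\mathrm{Reg}_b(\mathcal A).$$
Backward induction over all $TH$ steps gives a deterministic agent that attains the minimum.

We use one standard regret bound. The bandit algorithm UCB1 plays an arm with gap $\Delta>0$ at most $8L/\Delta^2+5$ times in expectation [Auer et al., 2002]. Run on the arms $\Pi$ for at most $T$ episodes, it therefore has regret at most
$$R=6\sqrt{|\Pi|TL}$$
in every MDP. In particular, $\mathrm{OPT}(b)\le R$.

### 2.2 Exploration from Reported Means

Before every step, a *prior-free agent* receives a *report*: the vector of posterior means $\mathbb E_b[\theta_e\mid\text{history}]$. It is told nothing else about $b$. It cannot sample from the posterior or ask about hypothetical observations. Once $b$ is fixed, the reports are functions of the history, so a prior-free agent $\mathcal A$ becomes an ordinary agent $\mathcal A^b$. We measure it by
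$$\mathrm{Loss}(\mathcal A,b)=\mathrm{Reg}_b(\mathcal A^b)-\mathrm{OPT}(b).$$
This is the total reward it gives up relative to the Bayes-optimal agent.

Minimax algorithms [Azar et al., 2017] ignore the reports and give $\mathrm{Loss}=\tilde O(\sqrt T)$. The guarantees for posterior sampling under arbitrary priors [Goo and Hong, 2026] are of the same order in $T$, and they require posterior samples. Since $\mathrm{OPT}(b)$ can itself be of order $\sqrt T$, a uniform loss of $o(\sqrt T)$ requires matching its leading constant.

There are reasons to doubt that means are enough. Current one-step predictions do not determine multi-step predictions [Polson and Zantedeschi, 2026], and the latter matter for exploration [Wen et al., 2021]. The closest positive results are the predictive central limit theorems of Fortini and Petrone [2023] and Fortini et al. [2026]. Under regularity conditions, they obtain a limiting Gaussian posterior from the volatility of past predictions. We need a finite-sample statement for posteriors of any shape, accurate enough for planning far into the future.

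### 2.3 Prior-Free Belief Recovery

Our algorithm, Prior-Free Belief Recovery (PFBR), has one parameter $\beta\in[L,\,T^{1/(3000d)}]$. Choose $B=2^J$ with $\sqrt T/(2\beta)<B\le\sqrt T/\beta$, and set
$$\Lambda=T/B^2,\qquad n=\lfloor T^{1/40}\rfloor,\qquad k=\lceil\beta^6L^2\rceil .$$
These choices give
$$B\ge T^{0.49},\quad \Lambda\le4\beta^2,\quad \beta\sqrt T\le\Lambda B\le2\beta\sqrt T,\quad k\ge L^8,\quad k^{11d}\le n. \tag{1}$$
We allow each reported mean to have a rounding error of at most $T^{-k}$.

**Phase 1: explore.** This is a successive elimination scheme [Even-Dar et al., 2006]. All policies start active. In round $j=0,\dots,J$, play each active policy until it has been played $B2^j$ times. After round $j<J$, deactivate every policy whose average reward is more than $3\epsilon_j$ below that of the best active policy, where $\epsilon_j=|O|\sqrt{5L}\,2^{-j}$.

Let $N_\pi\in[B,B^2]$ be the final number of plays of $\pi$. Let $\hat P_{\pi,j}$ be its empirical trajectory distribution after round $j$, and let $\hat P_\pi$ be the final one. Define
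$$\Phi(\theta)=\sum_{j}\ \sum_{\pi\text{ active in round }j}\ \sum_{\tau\in O_\pi}\exp\!\Big(B2^j\big(\hat P_{\pi,j}(\tau)-P_\theta(\tau)\big)^2\Big).$$

**Phase 2: probe.** Play $n$ episodes with uniformly random actions. Number their trajectories backwards as $\tau_1,\dots,\tau_n$, so that $\tau_1$ is the most recent. For each step in $\tau_1,\dots,\tau_t$, take the mean of the traversed edge as reported just before that step. Let $W_t$ be the product of these numbers. The first two phases use at most $|\Pi|B^2+n<T$ episodes.

**Phase 3: recover.** Let $\mu$ denote the true posterior at this point. With exact reports, Bayes' rule says that $W_t\prod_{i\le t}P_\theta(\tau_i)^{-1}\,d\mu(\theta)$ is the posterior of $t$ episodes ago, so it has total mass one. This motivates the following definition.

**Definition 1.** *A probability measure $\nu$ on $\Theta$ is **consistent** if $\int\Phi\,d\nu\le T^3$ and*
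$$\Big|\,W_t\int\prod_{i\le t}P_\theta(\tau_i)^{-1}\,d\nu(\theta)-1\Big|\le T^{-k/2}\qquad(1\le t\le n). \tag{2}$$

Rounding changes $W_t$ by a relative amount of at most $2HnT^{-k}/p$, so $\mu$ always satisfies (2). PFBR chooses any consistent $\nu$. If there is none, it runs UCB1 for the remaining episodes.

**Phase 4: plan.** A *plan* $\rho$ is an adaptive rule for the remaining episodes. Before each episode it either selects a policy or quits, and it may play each $\pi$ at most $\Lambda N_\pi$ times. Its cost is
$$F_\rho(\theta)=\mathbb E_\theta\Big[\sum_{t\text{ before quitting}}\Delta_\theta(\pi_t)+R\cdot\mathbf 1\{\rho\text{ quits}\}\Big].$$
PFBR follows a plan that minimizes $\int F_\rho\,d\nu$. If the plan quits, PFBR runs UCB1 for the remaining episodes.

## 3 Theoretical Results

We first show that all consistent beliefs are nearly the same. We then show that planning with any of them is nearly Bayes-optimal. The argument rests on four lemmas, which are proved in Appendix A.

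Let $G=\{\theta:\Phi(\theta)\le T^5\}$. By Markov's inequality, every consistent belief gives $G$ mass at least $1-T^{-2}$.

**Lemma 1.** *For every $\theta\in\Theta$, $\mathbb E_\theta\Phi(\theta)\le T$. Moreover, for every $\theta\in G$ and every $\pi$:*

*(a) $N_\pi\Delta_\theta(\pi)\le CB\sqrt L$;*

*(b) either $N_\pi=B^2$ or $\Delta_\theta(\pi)\ge B/N_\pi$.*

Identify each trajectory with its indicator vector in $\mathbb R^d$, and let $\mathcal V$ be the span of these vectors. Use coordinates on $\mathcal V$ given by a basis of trajectories. Let $C_0\ge1$ bound the absolute coordinates of all trajectories, and put
$$\mathcal Q=\{m\in\mathcal V:\|m\|_\infty\le2C_0n\},\qquad m_t=\tau_1+\dots+\tau_t,\qquad m_0=0 .$$
The next lemma says that a polynomial which is small along the probing path is small on the whole box.

**Lemma 2.** *For every $\theta$, with probability at least $1-T^{-2}$, every real polynomial $Q$ on $\mathcal V$ of total degree at most $k$ satisfies*
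$$\sup_{\mathcal Q}|Q|\le T^{k/20}\max_{0\le t\le n}|Q(m_t)|. \tag{3}$$

Consequently, the observed means determine joint predictions for sequences that were never observed.

**Lemma 3.** *Suppose that (3) holds and that $\nu,\nu'$ are consistent. Then for any $j\le k$ trajectories $\tau_1',\dots,\tau_j'$, repetitions allowed,*
$$\Big|\int\prod_{i\le j}P_\theta(\tau_i')\,d(\nu-\nu')\Big|\le3T^{-k/20}.$$

We measure distances in units of the statistical error. Define $z(\theta)\in\mathbb R^D$, where $D=\sum_\pi|O_\pi|$, by
$$z_{\pi,\tau}(\theta)=\sqrt{N_\pi}\,\big(P_\theta(\tau)-\hat P_\pi(\tau)\big).$$
We use the supremum norm on $\mathbb R^D$. Note that $\exp(\|z(\theta)\|^2)\le\Phi(\theta)$.

**Lemma 4.** *For every plan $\rho$ and all $\theta,\theta'\in G$,*
$$F_\rho(\theta)\le C\beta\sqrt{TL},\qquad |F_\rho(\theta)-F_\rho(\theta')|\le C\beta^2\sqrt{TL}\,\|z(\theta)-z(\theta')\|.$$

We can now prove the recovery result. It locates the posterior about $\beta^3$ times more finely than the data locate $\theta$.

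**Lemma 5.** *Suppose that (3) holds and that $\nu,\nu'$ are consistent. Then for every 1-Lipschitz $f:\mathbb R^D\to[-1,1]$,*
$$\Big|\int f(z(\theta))\,d(\nu-\nu')\Big|\le C/\beta^3.$$

*Proof.* Put $U=\beta^3$ and $s=\lfloor k/80\rfloor$, so that $s\ge eU^2$ and $s\ge L^2$. Fix $\xi$ with $\|\xi\|_1\le U$. The function $\langle\xi,z\rangle$ is affine in the numbers $P_\theta(\tau)$. The absolute values of its coefficients, including the constant term, sum to at most $2BU\le T$. By Lemma 3, for $j<2s$,
$$\Big|\int\langle\xi,z\rangle^j\,d(\nu-\nu')\Big|\le3T^{j-k/20}\le3T^{-k/40}.$$
Since $\|z\|^{2s}\le s!\,\Phi$, we also have
$$\int\frac{|\langle\xi,z\rangle|^{2s}}{(2s)!}\,d\nu\le\frac{U^{2s}s!\,T^3}{(2s)!}\le T^3\Big(\frac{U^2}{s}\Big)^s\le T^3e^{-s},$$
and the same holds for $\nu'$. By Taylor's theorem, the characteristic functions of $z$ under $\nu$ and $\nu'$ differ at $\xi$ by at most
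$$\eta=3e\,T^{-k/40}+2T^3e^{-s}.$$
This is smaller than every fixed power of $1/T$.

Multiply $f$ by a 1-Lipschitz cutoff that equals one for $\|z\|\le\sqrt{5L}$ and vanishes for $\|z\|\ge\sqrt{5L}+1$. The result $f_0$ is 2-Lipschitz and agrees with $f$ on $z(G)$, so each integral changes by at most $T^{-2}$.

Next, convolve $f_0$ with a probability density whose Fourier transform is supported in $\{\|\xi\|_1\le U\}$ and whose mean norm is at most $C/U$. A product of rescaled copies of the density proportional to $(\sin x/x)^4$ has these properties. The convolution $f_1$ satisfies $\|f_1-f_0\|_\infty\le C/U$. By Fourier inversion,
$$\Big|\int f_1(z)\,d(\nu-\nu')\Big|\le(2U)^D\,(2\sqrt{5L}+2)^D\,\eta\le1/T.$$
Adding the three errors proves the lemma. □

The main result follows.

**Theorem 1.** *For every $\beta\in[L,T^{1/(3000d)}]$, PFBR has both of the following properties.*

*(i) For every prior $b$ on $\Theta$,*
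$$\mathrm{Loss}(\mathrm{PFBR},b)\le CL\sqrt T/\beta .$$

*(ii) For every $\theta\in\Theta$ and arbitrary reports, in particular those of any misspecified prior,*
$$\mathrm{Reg}_\theta(\mathrm{PFBR})\le C\beta\sqrt{TL}.$$

*Proof.* By Lemma 1 and Markov's inequality, the true $\theta$ lies outside $G$ with probability at most $T^{-4}$. By Lemma 1(a), Phases 1 and 2 therefore have expected regret at most $CB\sqrt L+n+1\le CL\sqrt T/\beta$.

When $\theta\in G$, the gaps accumulated by any plan sum to at most
$$\sum_\pi\Lambda N_\pi\Delta_\theta(\pi)\le C\Lambda B\sqrt L\le C\beta\sqrt{TL}.$$
UCB1 adds at most $R$ in expectation. This proves (ii).

For (i), draw $\theta$ from $b$. Let $\mathcal E$ be the event that (3) holds and $\int\Phi\,d\mu\le T^3$. It is determined by the data of Phases 1 and 2. We have $\mathbb E\int\Phi\,d\mu=\mathbb E\,\Phi(\theta)\le T$, so Lemma 2 gives $\Pr(\mathcal E)\ge1-2T^{-2}$. On $\mathcal E$ the posterior $\mu$ is consistent, and hence PFBR finds a consistent $\nu$.

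Fix a plan $\rho$. By Lemma 4, on $G$ the function $F_\rho/(C\beta^2\sqrt{TL})$ is a 1-Lipschitz function of $z$ with values in $[0,1]$. Extend it to $\mathbb R^D$ with the same properties, and apply Lemma 5. The complement of $G$ has mass at most $T^{-2}$ under both $\mu$ and $\nu$, and $F_\rho\le T+R$ everywhere. Thus, on $\mathcal E$,
$$\sup_\rho\Big|\int F_\rho\,d(\mu-\nu)\Big|\le C\sqrt{TL}/\beta. \tag{4}$$

We compare PFBR with the following plan $\rho^*$. Start the $T$-episode Bayes-optimal agent for $b$ afresh, without the earlier data. Follow it until the episodes run out, and quit if it is about to exceed a cap $\Lambda N_\pi$.

Couple $\rho^*$ with a complete $T$-episode run of that agent on the same $\theta$. Let $Z\ge0$ be the sum of the gaps in the complete run, so that $\mathbb EZ=\mathrm{OPT}(b)\le R$. Suppose that $\theta\in G$ and that $\rho^*$ quits because of $\pi$. Since $\Lambda B^2=T$, we must have $N_\pi<B^2$. Lemma 1(b) then gives $Z\ge\Lambda B\ge\beta\sqrt T$. By Markov's inequality,
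$$\mathbb E\,F_{\rho^*}(\theta)\le \mathrm{OPT}(b)+R\Big(T^{-4}+\frac{R}{\beta\sqrt T}\Big)\le \mathrm{OPT}(b)+\frac{CL\sqrt T}{\beta}. \tag{5}$$

Let $\hat\rho$ be the plan chosen by PFBR. On $\mathcal E$, the conditional expected regret after Phase 2 is at most $\int F_{\hat\rho}\,d\mu$. By (4) and the optimality of $\hat\rho$ for $\nu$,
$$\int F_{\hat\rho}\,d\mu\le\int F_{\rho^*}\,d\mu+C\sqrt{TL}/\beta .$$
Take expectations, using $F_{\rho^*}\ge0$ and (5). The complement of $\mathcal E$ contributes at most $2/T$. Adding the regret of the first two phases proves (i). □

Two choices of $\beta$ are of particular interest.

**Corollary 1.** *With $\beta=T^{1/(3000d)}$, the loss is at most $CL\,T^{1/2-1/(3000d)}$ for every prior. Hence $\mathrm{Reg}_b/\mathrm{OPT}(b)\to1$ uniformly over priors with $\mathrm{OPT}(b)\ge T^{1/2-1/(4000d)}$.*

*With $\beta=L^2$, reports of polylogarithmically many bits suffice. The loss is then at most $C\sqrt T/L$ for every prior, and the regret is at most $CL^{5/2}\sqrt T$ for every $\theta\in\Theta$.*

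## 4 Impossibility Results

We now show that the trade-off, the order of the exponent and the assumption on $p$ are all necessary. Symbols introduced here are independent of the parameters of PFBR. We use Pinsker's inequality and the bound $\mathrm{KL}(\mathrm{Ber}(\frac12-\epsilon)\,\|\,\mathrm{Ber}(\frac12+\epsilon))\le16\epsilon^2$ for $\epsilon\le1/4$.

Balancing Bayes risk against worst-case risk goes back to Hodges and Lehmann [1952]. Our first bound adapts the two-point argument of Lattimore [2015].

**Theorem 2.** *Let $1\le x\le\sqrt T/23$. There are two-action problems $\theta^-$ and $\theta^+$, with $p=1/4$, such that every agent with $\mathrm{Reg}_{\theta^-}\le x$ has $\mathrm{Reg}_{\theta^+}\ge T/(256x)$.*

*Proof.* Action 1 pays $1/2$. Under $\theta^\pm$, action 2 pays a Bernoulli reward with mean $1/2\pm\epsilon$, where $\epsilon=1/(128x)$. Under $\theta^-$, the agent takes action 2 at most $128x^2\le T/4$ times in expectation. The two laws of the interaction therefore have KL divergence at most $1/8$ and total variation distance at most $1/4$. Under $\theta^+$, action 2 is thus taken at most $T/2$ times in expectation, and the regret is at least $\epsilon T/2$. □

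If the prior is the point mass at $\theta^-$, the loss equals $\mathrm{Reg}_{\theta^-}$. The two bounds in Theorem 1 have product $CTL^{3/2}$, so their trade-off is optimal up to $CL^{3/2}$, even for agents that know the prior. Taking $x=\sqrt T/23$ also shows that an agent which ignores the reports has loss at least $\sqrt T/23$ under one of the two point masses.

The second bound is specific to the history of means.

**Theorem 3.** *For every $d\ge2000$ there is a graph with at most $d$ edges, with $p=1/4$, such that the following holds for all large $T$. Every prior-free agent, even with exact reports, has loss at least $T^{1/2-600/d}$ under some prior.*

The construction encodes the best action in the fine structure of some coin biases. A tiny random perturbation of the prior then hides the trace that this structure leaves in the reports.

Put $r=\lfloor d/20\rfloor\ge100$, and set
$$\kappa=\lceil T^{1/r}\rceil,\quad K=\kappa^6,\quad h=LT^{-1/4},\quad M=\Big\lfloor\frac1{h^2K^4}\Big\rfloor,\quad \epsilon=\frac1{100\sqrt T},\quad\delta=T^{-2}.$$
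For large $T$ we have $41\,T^{1/2-25/r}\le M=o(\sqrt T)$.

The initial state has three actions. For an unknown sign $\sigma$, actions 1 and 2 pay Bernoulli rewards with means $1/2+\sigma\epsilon$ and $1/2-\sigma\epsilon$. Action 3 pays nothing and tosses $3(r+1)$ coins, one per layer. Coin $c$ takes the values $\pm1$ and has mean $\tanh(hg_c)$, where $g_c\in\{0,\dots,K\}$ is unknown. Padding the first two branches with a common deterministic chain gives at most $15r+21\le d$ edges. Since $hK\to0$, all edge probabilities are at least $1/4$.

The coins form three consecutive groups, each with one *key* coin and $r$ *mask* coins. Let $\varphi(g)$ be the product of $(-1)^{g_c}$ over the three key coins. Let $\lambda$ be the law under which the $g_c$ are independent $\mathrm{Binomial}(K,1/2)$ variables. Every function $f$ of $g$ with $|f|\le1$ defines a prior
$$b_f(\sigma,g)=\lambda(g)\,\frac{1+\sigma f(g)}2 .$$

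Let $X$ be the tosses for the first $M$ uses of action 3, drawn in advance. Its law does not depend on $f$. Let $\mathcal W(X)$ consist of the likelihoods of all initial segments of $X$, as functions of $g$, together with their products with a single factor $\tanh(hg_c)$. The following lemma is proved in Appendix A.

**Lemma 6.** *With probability $1-o(1)$ over $X$, there is a function $\psi$ such that $\sum_g|\psi(g)|\le T^{-3}$ and*
$$\int w\varphi\,d\lambda=\int w\psi\,d\lambda\qquad\text{for all }w\in\mathcal W(X).$$

*Proof of Theorem 3.* We first record two facts about any ordinary agent under the product prior $b_0$.

(A) Its regret exceeds $\mathrm{OPT}(b_0)$ by at least a quarter of its expected number of uses of action 3. Indeed, another agent can simulate the coins, which are independent of $\sigma$, and take action 1 in those episodes while ignoring the result.

(B) It fails to take the best action in at least $0.48T$ episodes in expectation. Indeed, the laws of the interaction under $\sigma=\pm1$ have KL divergence at most $16\epsilon^2T$, and hence total variation distance below $0.03$.

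Draw independent variables $\zeta(g)$, uniform on $[-1,1]$, and consider two experiments. In the *null* experiment the prior is $b_f$ with $f=\delta\zeta$. In the *alternative* it is $b_f$ with $f=(1-\delta)\varphi+\delta\zeta$. In both, $X$ is independent of $\zeta$. Put
$$I=\Big(\int wf\,d\lambda\Big)_{w\in\mathcal W(X)} .$$

Fix $X$ as in Lemma 6. In the alternative, $I$ is unchanged if $\varphi$ is replaced by $\psi$. Shifting $\delta\zeta$ by $(1-\delta)\psi$ changes its law by at most $\sum_g|\psi(g)|/(2\delta)\le1/T$ in total variation. Furthermore,
$$\mathbb E[\sigma\mid X,\zeta]=\frac{\int wf\,d\lambda}{\int w\,d\lambda},$$
where $w$ is the full likelihood of $X$. This is a function of $(X,I)$. So the laws of $(X,I,\sigma)$ in the two experiments are at distance $o(1)$.

Stop the interaction when the agent selects action 3 for the $(M+1)$-th time, and let $E$ be the event that this happens. Until then, Bayes' rule expresses every report in terms of the history and $(X,I)$. The stopped interaction is therefore generated from $(X,I,\sigma)$ and fresh randomness by the same rule in both experiments. Its joint law with $\sigma$ differs between them by $o(1)$.

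In the null experiment, fix $\zeta$ and regard $\mathcal A^{b_f}$ as an ordinary agent. Replacing the true prior $b_f$ by $b_0$ changes probabilities by at most $\delta$, and changes regrets and OPT by at most $T\delta$. Hence (A) and (B) apply up to $o(1)$. There are two cases.

If $E$ has null probability at least $1/10$, then by (A) the loss, averaged over $\zeta$, is at least $M/40-o(1)$.

Otherwise, by (B), the stopped interaction contains at least $T/3$ episodes with a wrong action in null expectation. It then contains at least $T/4$ in expectation under the alternative. Each costs at least $2\epsilon$, so the average regret in the alternative is at least $\sqrt T/200$.

An agent that knows the alternative prior does much better. It uses action 3 for $\lceil\sqrt T/L\rceil$ episodes. The possible means of a coin are at least $h/2$ apart, and $h^2\sqrt T/L=L$. By Hoeffding's inequality, it identifies the three key values with probability $1-o(1)$. It then acts as if $\sigma=\varphi(g)$, which holds with probability at least $1-\delta$. Thus $\mathrm{OPT}(b_f)=o(\sqrt T)$ uniformly in $\zeta$, and the average loss is at least $\sqrt T/201\ge M$.

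In either case, some fixed $\zeta$ gives a prior with loss at least $M/41\ge T^{1/2-25/r}\ge T^{1/2-600/d}$. □

A simpler version of this argument shows that very rare transitions must be excluded.

**Proposition 1.** *There is a fixed graph on which, if edge probabilities of order $T^{-1/2}$ are allowed, every prior-free agent has loss $\Omega(\sqrt T)$ under some prior.*

*Proof.* Keep actions 1 and 2. Action 3 now pays nothing and reaches a single coin with probability $a/\sqrt T$, where $a$ is a large constant. The sign $\sigma$ is uniform. Under the alternative prior, the coin has bias $1/2$ if $\sigma=1$, and has bias $1/4$ or $3/4$ with equal probability if $\sigma=-1$. The null prior is the product of the two marginals.

Until the coin is first reached, the reports agree, and so does the joint law of $\sigma$ and the interaction. If the coin is reached with probability at least $1/10$, then action 3 is used at least $\sqrt T/(10a)$ times in expectation. By (A), the null loss is at least $\sqrt T/(40a)$.

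Otherwise, (B) gives regret at least $\sqrt T/200$ under the alternative, as before. An informed agent can use action 3 for $\lceil\sqrt{T/a}\rceil$ episodes. It sees a binomial number of tosses with mean at least $\sqrt a$, so its probability of misidentifying $\sigma$ tends to zero as $a$ grows. For large $a$ and $T$, its regret is at most $\sqrt T/400$. □

## 5 Conclusion

Kawaguchi and Sato [2013] suggested that the sequence of posterior means could stand in for knowledge of the prior. We have shown that this holds even against the lifetime Bayes-optimal agent. The worst-case price is $T^{1/2-\Theta(1/d)}$, compared with order $\sqrt T$ without the means. The caps that make the recovered belief adequate for planning also give the best possible protection against a wrong prior, up to logarithmic factors.

The results are asymptotic in $T$. The constants and the threshold on $T$ grow very quickly with the size of the MDP, and PFBR is not proposed as a practical method. Its guarantee is additive, so it gives no useful ratio for priors with very small optimal regret. It remains open to find the exact constant in the exponent, and to decide whether priors that are independent across state-action pairs admit a better one.

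## A Technical Proofs

This appendix proves Lemmas 1 through 4 and Lemma 6.

*Proof (of Lemma 1).* Draw an independent sequence of trajectories for each policy in advance. Each term of $\Phi(\theta)$ has the form $e^Y$, where $\Pr_\theta(Y>y)\le2e^{-2y}$ by Hoeffding's inequality. Hence $\mathbb E_\theta e^Y\le3$. Summing over all policies and rounds, whether active or not, gives $\mathbb E_\theta\Phi(\theta)\le3|\Pi||O|(J+1)\le T$.

Now let $\theta\in G$. After round $j$, the average reward of each active policy differs from its value by at most $|O|\sqrt{5L/(B2^j)}\le\epsilon_j$, because $B\ge2^j$. A policy deactivated after round $j$ therefore has gap greater than $\epsilon_j\ge2^{-j}=B/N_\pi$. This proves (b), and it shows that optimal policies stay active.

It follows that a policy active in round $j\ge1$ has gap at most $5\epsilon_{j-1}=10\epsilon_j$. The bound $10\epsilon_j$ is trivial for $j=0$. Applying it to the last round of $\pi$ proves (a). □

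*Proof (of Lemma 2).* Let $d'\le d$ be the dimension of $\mathcal V$, and put $A=n^{2k}/2$. For $y_0,y\in\mathcal Q$, Newton's forward difference formula gives
$$Q(y)=\sum_{|\alpha|\le k}(\mathrm D^\alpha Q)(y_0)\prod_i\binom{y_i-y_{0,i}}{\alpha_i},$$
where $\mathrm D$ denotes unit forward differences. We have $|\binom xa|\le(|x|+1)^a$ and $(k+1)^d\,(2(4C_0n+1))^k\le A$. Therefore
$$\sup_{\mathcal Q}|Q|\le A\max_{\alpha\in\{0,\dots,k\}^{d'}}|Q(y_0+\alpha)|. \tag{A1}$$

Given $\theta$, the trajectories $\tau_1,\dots,\tau_n$ are i.i.d., and each element of $O$ has probability at least $c$. Extend them to an infinite i.i.d. sequence. Cut this sequence into blocks with independent Poisson lengths of mean $k^3$. Within a block, the counts of the different trajectories are independent Poisson variables with means in $[ck^3,k^3]$. Write $\lambda_1,\dots,\lambda_{d'}$ for the means of the basis trajectories.

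Fix $Q$ with $\sup_{\mathcal Q}|Q|=1$. Call a block ending at index $t$ *successful* if $t>n$ or $|Q(m_t)|\ge1/A$. Condition on the earlier blocks and on the non-basis counts of the current block. If these already contain more than $n$ trajectories, success is certain.

Otherwise, let $y_0$ be their sum plus the vector $(\lfloor\lambda_i\rfloor)_i$. Then $y_0\in\mathcal Q$, and (A1) supplies an $\alpha$ with $|Q(y_0+\alpha)|\ge1/A$. Since $k+1\le\sqrt{\lambda_i}$, Stirling's formula shows that the $i$-th basis count equals $\lfloor\lambda_i\rfloor+\alpha_i$ with probability at least $c/\sqrt{\lambda_i}\ge k^{-3}$. So each block succeeds with conditional probability at least $k^{-3d}$. By (1), the first $\lfloor n/(2k^3)\rfloor$ blocks all fail with probability at most $\exp(-k^{8d-3}/3)$.

The polynomials form a space of dimension at most $(k+1)^d$. In the supremum norm on $\mathcal Q$, its unit sphere has a $1/(2A)$-net of size at most $(5A)^{(k+1)^d}\le\exp(k^{d+2})$. The total length of the blocks is Poisson with mean at most $n/2$, so it exceeds $n$ with probability at most $e^{-cn}$.

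Since $8d-3\ge d+4$, a union bound shows that, with probability at least $1-T^{-2}$, every net point has $\max_{t\le n}|Q(m_t)|\ge1/A$. The points $m_0,\dots,m_n$ lie in $\mathcal Q$, so every polynomial of norm one then has $\max_{t\le n}|Q(m_t)|\ge1/(2A)$. Finally, $2A\le T^{k/20}$. □

*Proof (of Lemma 3).* The set $G$ is nonempty because $\nu(G)>0$. Fix $\theta^0\in G$, and define
$$u_e(\theta)=\ln(\theta^0_e/\theta_e),\qquad \Gamma_\nu(m)=\int e^{\langle u(\theta),m\rangle}\,d\nu(\theta),$$
with the inner product of $\mathbb R^d$. Let $G'=\{\theta:\ln\Phi(\theta)\le T^{1/5}\}$, which contains $G$.

Every trajectory belongs to some $O_\pi$, and every policy is active in round 0. Hence for $\theta\in G'$ and every $\tau$,
$$|P_\theta(\tau)-P_{\theta^0}(\tau)|\le2T^{0.1}/\sqrt B\le2T^{-0.145}.$$
Both probabilities are at least $p^H$, so $|\langle u,\tau\rangle|\le CT^{-0.145}$. For $m\in\mathcal Q$ this gives $|\langle u,m\rangle|\le CnT^{-0.145}\le T^{-1/10}$ on $G'$. On all of $\Theta$ we have $|\langle u,m\rangle|\le Cn$. The complement of $G'$ thus contributes at most $T^3\exp(Cn-T^{1/5})\le T^{-k}$ to $\Gamma_\nu(m)$, and likewise to $\Gamma_{\nu'}(m)$.

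Consider the polynomial
$$Q(m)=\sum_{j=0}^k\frac1{j!}\int_{G'}\langle u,m\rangle^j\,d(\nu-\nu').$$
By Taylor's theorem, on $\mathcal Q$ we have $\Gamma_\nu,\Gamma_{\nu'}\le2$ and $|\Gamma_\nu-\Gamma_{\nu'}-Q|\le T^{-k/10}$.

By (2), the ratio $\Gamma_\nu(m_t)/\Gamma_{\nu'}(m_t)$ is within $3T^{-k/2}$ of one. It equals one for $t=0$. Hence $|Q(m_t)|\le2T^{-k/10}$ for all $t\le n$. Applying (3) gives $|\Gamma_\nu-\Gamma_{\nu'}|\le3T^{-k/20}$ on $\mathcal Q$. Evaluate this at $m=-\sum_i\tau'_i$, and multiply by $\prod_iP_{\theta^0}(\tau_i')\le1$. □

*Proof (of Lemma 4).* By the caps, Lemma 1(a) and (1), the cost of every possible run of $\rho$ is at most $C\Lambda B\sqrt L+R\le C\beta\sqrt{TL}$. This proves the first bound.

Put $x=\|z(\theta)-z(\theta')\|$. Then $|V_\theta(\pi)-V_{\theta'}(\pi)|\le|O|x/\sqrt{N_\pi}$ for every $\pi$. By Lemma 1(b), policies optimal for $\theta$ or for $\theta'$ have $N_\pi=B^2$, so $|V^*_\theta-V^*_{\theta'}|\le|O|x/B$. Changing $\theta$ to $\theta'$ therefore changes the cost of a fixed run by at most
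$$\sum_\pi\Lambda N_\pi\cdot\frac{2|O|x}{\sqrt{N_\pi}}\le C\Lambda Bx\le C\beta\sqrt T\,x .$$

It also changes the law of the run. By the chain rule and $\mathrm{KL}\le\chi^2$, the divergence between the two laws is at most
$$\sum_\pi\Lambda N_\pi\sum_{\tau\in O_\pi}\frac{(P_\theta(\tau)-P_{\theta'}(\tau))^2}{p^H}\le C\Lambda x^2 .$$
Their total variation distance is thus at most $C\beta x$. Multiplying by the bound on the cost and adding the two effects proves the second bound. □

*Proof (of Lemma 6).* Note that $h\sqrt M\le K^{-2}$. For every $g$, the KL divergence of $X$ from fair tosses is at most $3(r+1)M(hK)^2=o(1)$. We may therefore assume that the tosses are fair.

Put $\ell=\kappa^5\le M$. Extend each coin's tosses by $\ell$ fair tosses in both directions. Let $y^c_j$, for $-\ell\le j\le M+\ell$, be the partial sums for coin $c$, with $y^c_0=0$. By Hoeffding's inequality, with probability $1-o(1)$,
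$$|y^c_j|\le K\sqrt M,\qquad|y^c_{i+\ell}-y^c_{i-\ell}|\le\ell\qquad\text{for all }c,\ j\text{ and }0\le i\le M. \tag{A2}$$

For $j\ge0$, the likelihood of the first $j$ tosses of coin $c$ is proportional to $w^c_j(hg_c)$, where
$$w_j^c(\eta)=e^{\eta y^c_j}/\cosh^j\eta .$$
We use the same formula for $j<0$. Under (A2), $w^c_j\in[e^{-2},e^2]$ on $[0,hK]$, and $|w_j^c|\le e^{2K+8}$ on the complex disc $|\eta|\le2/\sqrt M$.

In Steps 1–3 we work within one group, with key coin $0$ and mask coins $1,\dots,r$. Put $v_j=\prod_{c=1}^rw^c_j(hg_c)$ and $w_j=w_j^0(hg_0)\,v_j$. Let $\varphi_1=(-1)^{g_0}$, and let $\lambda_1$ be the group's marginal of $\lambda$. The norm of a signed measure is the sum of its absolute masses.

*Step 1: the parity leaves a small trace.* Put $a_j=\int w_j\varphi_1\,d\lambda_1$. The key coin contributes $\pm2^{-K}$ times the $K$-th difference of $w_j^0$ with step $h$. This difference is at most $h^K$ times the largest absolute $K$-th derivative on $[0,hK]$. Cauchy's estimate with radius $1/\sqrt M$ gives
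$$|a_j|\le e^{2r}\,h^KK!\,M^{K/2}e^{2K+8}\le K^{-K}e^{O(K)}. \tag{A3}$$

*Step 2: separating a time from nearby times.* Fix $0\le i\le M$. We construct a signed measure $\alpha_i$ on the values of $g_0$, of norm $e^{O(K)}$, such that
$$\int w^0_j\,d\alpha_i=\mathbf 1\{j=i\}\qquad\text{for }|j-i|\le\ell .$$

Let $\xi_1,\dots,\xi_{2\ell}$ be the key coin's tosses after time $i-\ell$, and put $S_m(u)=\prod_{t\le m}(1+\xi_tu)$. Then $w^0_{i-\ell+m}(\eta)=w^0_{i-\ell}(\eta)\,S_m(\tanh\eta)$. Up to signs, $S_0,\dots,S_{2\ell}$ form a Newton basis for polynomials of degree at most $2\ell$. The coefficient of $S_\ell$ in such a polynomial $Q$ is
$$\gamma(Q)=\pm\frac1{2\pi\mathrm i}\oint_{|u|=2}\frac{Q(u)\,du}{\prod_{t\le\ell+1}(u+\xi_t)},\qquad\text{so}\qquad|\gamma(Q)|\le2\max_{|u|=2}|Q(u)| .$$

Let $Q_g$ be the Lagrange polynomials for the nodes $\tanh(hg)$, $0\le g\le2\ell$. The nodes are at least $h/2$ apart, so $|Q_g|\le(6/h)^{2\ell}$ on $|u|=2$. Set $\alpha_i(g)=\gamma(Q_g)/w^0_{i-\ell}(hg)$. Lagrange interpolation gives $\int w^0_{i-\ell+m}\,d\alpha_i=\gamma(S_m)=\mathbf 1\{m=\ell\}$. The norm of $\alpha_i$ is $e^{O(\ell L)}\le e^{O(K)}$.

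*Step 3: separating a time from distant times.* The counting idea in this step is related to the Hilbert function bound of Nie and Wang [2015]. Restrict the mask values to $\{0,\dots,\kappa-1\}^r$, and regard each $v_j$ as a vector in $\mathbb R^{\kappa^r}$. Fix $i$, and let
$$\mathcal F=\mathrm{span}\{v_j:0\le j\le M,\ |j-i|\ge\ell\}.$$
Its dimension is at most $M+1$.

Condition on all mask partial sums with $|j-i|\ge\ell$, and suppose that the parts of (A2) involving only these sums hold. This fixes $\mathcal F$. The coordinates of $y=(y^1_i,\dots,y^r_i)$ are now independent, and $|hy^c_i|\le hK\sqrt M+h\ell\le1$. If a coin has $m\in[\ell/2,3\ell/2]$ heads in the window, each atom of its coordinate has the form
$$\binom ma\binom{2\ell-m}{\ell-a}\Big/\binom{2\ell}{\ell}\le3/\sqrt\ell .$$
Write $v(y)$ for the vector $v_i$ determined by $y$. Call $y$ *bad* if $v(y)$ is within Euclidean distance $e^{-K}$ of $\mathcal F$.

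Draw $\kappa$ independent copies of each coordinate, and form their product grid of $\kappa^r$ tuples. Suppose that the copies are distinct in every coordinate. The matrix with rows $v(y)$ is then a tensor product of $r$ Vandermonde matrices, multiplied by a diagonal matrix with entries in $[e^{-r},1]$. The nodes $e^{hy^c}$ lie in $[e^{-1},e]$ and are at least $h/2$ apart. By Lagrange's formula, each Vandermonde inverse has operator norm at most $\kappa(8/h)^\kappa$. The smallest singular value of the whole matrix is therefore at least $e^{-O(\kappa L)}$.

If $M+2$ rows were bad, some combination of them with a unit coefficient vector would have zero projection on $\mathcal F$. Its norm would be at most $\sqrt{M+2}\,e^{-K}$, a contradiction. So at most $M+1$ rows are bad.

By symmetry, the probability that the first tuple is bad and the copies are distinct is at most $(M+1)/\kappa^r\le(M+1)/T$. Given the first tuple, the copies are distinct with probability at least $1-3r\kappa^2/\sqrt\ell\ge1/2$. Hence $\Pr(y\text{ is bad})\le2(M+1)/T$.

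Since $(M+1)^2=o(T)$, with probability $1-o(1)$ condition (A2) holds and no time $i$ is bad in any group. In that case, let $\omega_i$ be the component of $v_i$ orthogonal to $\mathcal F$, divided by its squared length. As a signed measure, $\omega_i$ has norm at most $\kappa^{r/2}e^K=e^{O(K)}$. It satisfies $\int v_i\,d\omega_i=1$, and $\int v_j\,d\omega_i=0$ whenever $0\le j\le M$ and $|j-i|\ge\ell$.

*Step 4: combining the groups.* By Steps 2 and 3, $\int w_j\,d(\alpha_i\otimes\omega_i)=\mathbf 1\{j=i\}$ for all $0\le i,j\le M$. Put $\chi_1=\sum_{i=0}^Ma_i\,\alpha_i\otimes\omega_i$. By (A3), its norm is at most $K^{-K}e^{O(K)}$, and
$$\int w_j\,d(\varphi_1\lambda_1-\chi_1)=0\qquad(0\le j\le M). \tag{A4}$$
Construct $\chi_2$ and $\chi_3$ for the other two groups in the same way. Define $\psi$ by
$$\psi\lambda=\bigotimes_{q=1}^3\varphi_q\lambda_q-\bigotimes_{q=1}^3(\varphi_q\lambda_q-\chi_q).$$
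The right side expands into seven terms, each containing some $\chi_q$. Since $\lambda(g)\ge2^{-3(r+1)K}$, we obtain $\sum_g|\psi(g)|\le K^{-K}e^{O(K)}\le T^{-3}$.

Finally, each $w\in\mathcal W(X)$ is a product over the three groups. At most one group is partway through its tosses, and at most one carries the extra factor $\tanh(hg_c)$. Some group therefore contributes a constant multiple of one of its functions $w_j$. By (A4), the second tensor product integrates $w$ to zero. Hence $\int w\psi\,d\lambda=\int w\varphi\,d\lambda$. □

## References

[Araya-López et al., 2012] Mauricio Araya-López, Vincent Thomas, and Olivier Buffet. Near-optimal BRL using optimistic local transitions. In *Proceedings of ICML*, 2012.

[Auer et al., 2002] Peter Auer, Nicolò Cesa-Bianchi, and Paul Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

[Azar et al., 2017] Mohammad Gheshlaghi Azar, Ian Osband, and Rémi Munos. Minimax regret bounds for reinforcement learning. In *Proceedings of ICML*, 2017.

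[Duff, 2002] Michael O. Duff. *Optimal learning: Computational procedures for Bayes-adaptive Markov decision processes*. PhD thesis, University of Massachusetts, Amherst, 2002.

[Even-Dar et al., 2006] Eyal Even-Dar, Shie Mannor, and Yishay Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

[Fortini and Petrone, 2023] Sandra Fortini and Sonia Petrone. Prediction-based uncertainty quantification for exchangeable sequences. *Philosophical Transactions of the Royal Society A*, 381, 2023.

[Fortini et al., 2026] Sandra Fortini, Kenyon Ng, Sonia Petrone, Judith Rousseau, and Susan Wei. Uncertainty decomposition for Bayes-filtered transformers via Bayesian predictive inference. arXiv:2602.04596, 2026.

[Goo and Hong, 2026] Taewon Goo and Kihyuk Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

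[Hodges and Lehmann, 1952] J. L. Hodges and E. L. Lehmann. The use of previous experience in reaching statistical decisions. *Annals of Mathematical Statistics*, 23:396–407, 1952.

[Kawaguchi and Sato, 2013] Kenji Kawaguchi and Hiroshi Sato. Prior-free exploration bonus for and beyond near Bayes-optimal behavior. In *Proceedings of IJCAI*, 2013.

[Kolter and Ng, 2009] J. Zico Kolter and Andrew Y. Ng. Near-Bayesian exploration in polynomial time. In *Proceedings of ICML*, 2009.

[Lattimore, 2015] Tor Lattimore. The Pareto regret frontier for bandits. In *Advances in Neural Information Processing Systems*, 2015.

[Nie and Wang, 2015] Zipei Nie and Anthony Y. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *Journal of Combinatorial Theory, Series A*, 134, 2015.

[Polson and Zantedeschi, 2026] Nicholas G. Polson and Daniel Zantedeschi. Martingale posterior predictive coherence: Hausdorff moment hierarchy. arXiv:2603.00661, 2026.

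[Sorg et al., 2010] Jonathan Sorg, Satinder Singh, and Richard L. Lewis. Variance-based rewards for approximate Bayesian reinforcement learning. In *Proceedings of UAI*, 2010.

[Wen et al., 2021] Zheng Wen, Ian Osband, Chao Qin, Xiuyuan Lu, Morteza Ibrahimi, Vikranth Dwaracherla, Mohammad Asghari, and Benjamin Van Roy. From predictions to decisions: The importance of joint predictive distributions. arXiv:2107.09224, 2021.
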